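# Sampling vs Sketching: A Short Proof of a Corrected Comparison

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tune and Veitch compared the Cramér–Rao bounds for the flow size distribution under flow sampling at rate $p_f$ and under a counter sketch with Poisson load $\alpha$. Their comparison has two halves: sampling is at least as good when $p_f\ge e^{-\alpha}$, and the sketch is at least as good below a second, explicit rate. We prove the second half in full by one application of Cauchy–Schwarz. The first half is false as published, for every finite maximum flow size $W\ge2$. Using one explicit perturbation of the distribution, we prove it with the same threshold in three settings: unbounded flow sizes, finite $W$ under an explicit tail condition, and sizes below $W$ when counters saturate at $W$. No Fisher matrix needs to be inverted.**

## I. Introduction

A router that cannot keep a record for every flow must either discard flows or let them share records. *Flow sampling* (FS) [3] keeps each flow with probability $p_f$. The *counter sketch* of Kumar et al. [2] hashes all flows into an array, with an average of $\alpha$ flows per counter.

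Building on the Fisher information approach of [4], [5], Tune and Veitch [1] asked which method says more about the proportion $\theta_k$ of flows of size $k$, for $1\le k\le W$. Write $V_k^{\rm FS}$ and $V_k^{\rm Sk}$ for the two per-flow Cramér–Rao lower bounds (CRLBs). Their main result consists of the following statements.

- **(A)** [1, Theorems 3 and 4]. $V_k^{\rm Sk}\ge e^\alpha\theta_k(1-\theta_k)$. Equivalently, $V_k^{\rm FS}\le V_k^{\rm Sk}$ whenever $p_f\ge e^{-\alpha}$.
- **(B)** [1, Theorem 5]. $V_k^{\rm FS}\ge V_k^{\rm Sk}$ for all $k$ whenever $p_f\le e^{-\alpha}\min_k\theta_k(1-\theta_k)/h_k$, where $h_k$ is a certain polynomial in $\alpha,\theta_1,\dots,\theta_k$.

The argument outlined for (A) introduces a second sketch that also counts flows. It derives the Fisher matrix of that sketch from a bivariate generating function, inverts it, corrects for the constraint on $\theta$, and applies the data processing inequality. The argument for (B) uses a pseudo-inverse built from a Toeplitz operator.

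Our aim is a direct proof, but **(A) cannot be proved as published, because it is false.** Take $W=2$, $\theta_1=\theta_2=1/2$ and $\alpha=3$. A counter value $C$ has mean $\alpha(1+\theta_2)$ and variance $\alpha(\theta_1+4\theta_2)$. Hence $C/\alpha-1$ is unbiased for $\theta_2$, and
$$V_2^{\rm Sk}\le\alpha\operatorname{Var}(C/\alpha)=5/2,$$
whereas (A) asserts $V_2^{\rm Sk}\ge e^3/4>5$.

The example exploits the known ceiling on flow sizes. We prove that without a ceiling, (A) holds for every $\alpha$, every positive $\theta$ and every $k$, and its threshold is optimal. For finite $W$ the same proof gives a bound with an explicit remainder. Statement (B) needs no correction.

Later work by Veitch and Tune [6] shows that an overloaded sketch destroys information. We have seen only its abstract, and do not know whether it notes the failure of (A). Tune [7] used a variational form of the constrained CRLB for numerical work on sketches. In statistics, recovering $\theta$ from counter values is called *decompounding* [8]. Trabs [9] and Nickl and Söhl [10] derive nonparametric information bounds for it, inverting the score operator or its adjoint by convolution with a signed measure. We borrow that device, which also appears in [1] as a sequence with negative Poisson rate. What we add is a test score that gives (A) without evaluating the CRLB, the remainder for finite $W$, and the counterexamples. The proofs assume no result from these papers.

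Section II bounds the CRLB of the sketch from both sides. Section III derives the comparison and shows why (A) needs a restriction. Section IV concludes. The Appendix matches our definition to that of [1] and locates the error there.

## II. Information Analysis

### A. Traffic Model and Fisher Information

Let $2\le W\le\infty$. Write $[W]=\{1,\dots,W\}$, meaning all positive integers if $W=\infty$. The distribution $\theta$ is positive on $[W]$ and zero elsewhere. The parameters $\alpha>0$ and $0<p_f\le1$ are known.

A *direction* is a sequence $v$ supported on $[W]$ such that $\sum_i v_i=0$ and $v_i/\theta_i$ is bounded. Thus $\theta+tv$ stays in the model for small $|t|$. Let $Q(v)$ be the Fisher information about $t$ at $t=0$ in one observation. The constrained CRLB for $\theta_k$ is
$$(\boldsymbol{\mathcal I}^+)_{kk}=\sup_{v\ne0}\frac{v_k^2}{Q(v)},\tag{1}$$
where $v$ ranges over directions. For finite $W$ this equals the matrix definition used in [1] (Appendix A). For $W=\infty$ it is the usual definition through one-parameter submodels [12, Chapter 25].

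### B. Flow Sampling

The observed size of a flow is $i\ge1$ with probability $p_f\theta_i$, and is $0$ otherwise. Hence $Q(v)=p_f\sum_i v_i^2/\theta_i$. By Cauchy–Schwarz,
$$v_k^2=\Big(\sum_i v_i(\mathbf 1_{i=k}-\theta_k)\Big)^2\le\theta_k(1-\theta_k)\sum_i\frac{v_i^2}{\theta_i},$$
with equality for $v_i=\theta_i(\mathbf 1_{i=k}-\theta_k)$. This recovers the known value
$$V_k^{\rm FS}=\theta_k(1-\theta_k)/p_f.\tag{2}$$

### C. Counter Sketch

**The Likelihood.** We use the Poisson model of [1]. A counter receives $X_i$ flows of size $i$, where the $X_i$ are independent and Poisson with means $\alpha\theta_i$. It holds $F=\sum_iX_i$ flows, and we observe $C=\sum_i iX_i$. There are $\alpha$ flows per counter on average, so the per-flow bound is $V_k^{\rm Sk}=\alpha(\boldsymbol{\mathcal I}^+)_{kk}$.

Sequences vanish at negative indices, $*$ denotes convolution, and $\delta_i$ is the unit mass at $i$. Define the summable sequences
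$$a=\sum_{n\ge0}\frac{\alpha^n}{n!}\theta^{*n},\qquad b=\sum_{n\ge0}\frac{(-\alpha)^n}{n!}\theta^{*n}.$$
Then $c_j=\mathbb P(C=j)=e^{-\alpha}a_j>0$. Since $a$ and $b$ are the convolution exponentials of $\alpha\theta$ and $-\alpha\theta$,
$$a*b=\delta_0,\qquad a_0=b_0=1,\qquad |b_j|\le a_j.\tag{3}$$

**The Score.** The derivative of $a$ along $v$ is $\alpha\,a*v$. The score and information are therefore
$$S_v(j)=\frac{\alpha(a*v)_j}{a_j},\qquad Q(v)=\mathbb E\,S_v(C)^2.\tag{4}$$
We use this notation for every summable $v$. Summing over $j$ gives
$$\mathbb E\,S_v(C)=\alpha\sum_i v_i.\tag{5}$$
If $v$ is supported on $[W]$ and $v/\theta$ is bounded, the Poisson identity $\mathbb E[X_i;C=j]=\alpha\theta_ic_{j-i}$ also gives
$$S_v(C)=\mathbb E\Big[\sum_iX_iv_i/\theta_i\ \Big|\ C\Big].\tag{6}$$
In particular $Q(v)$ is then finite, and $S_\theta(C)=\mathbb E[F\mid C]$.

**An Upper Bound.** From now on, fix $k\in[W]$.

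*Theorem 1:* Let $q$ be a function on the nonnegative integers with $q(i)=\mathbf 1_{i=k}$ for $i\in[W]$. Assume that $q$ is bounded, or that $W<\infty$ and $q$ is a polynomial. Put $T(j)=e^\alpha\sum_m b_m\,q(j+m)$. Then
$$\alpha V_k^{\rm Sk}\le\min\big\{\operatorname{Var}T(C),\ \mathbb E[T(C)^2;C>0]\big\}.$$

*Proof:* All sums converge absolutely, because $|b|\le a$ and $a$ has moments of all orders when $W<\infty$. Since $a*b=\delta_0$, we have $\mathbb E\,T(C+i)=q(i)$. So for each direction $v$,
$$\mathbb E[S_v(C)T(C)]=\alpha\sum_i v_i\,\mathbb E\,T(C+i)=\alpha v_k.$$
The score has mean zero and vanishes at $C=0$. On the left we may therefore replace $T(C)$ by $T(C)-\mathbb E\,T(C)$ or by $T(C)\mathbf 1_{C>0}$. Apply Cauchy–Schwarz and (1). ■

**A Lower Bound.** By (1), a lower bound needs only one good direction. We choose its score first: the indicator of the value $k$, centered among nonempty counters. Put
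$$\pi=\frac{c_k}{1-c_0},\qquad g(j)=\mathbf 1_{j=k}-\pi\mathbf 1_{j>0}.$$
Then $0<\pi<1$ and $\mathbb E\,g(C)=0$. Define $\sigma,s>0$ by
$$\sigma^2=\mathbb E\,g(C)^2=c_k(1-\pi),\qquad s^2=\alpha e^{-\alpha}\theta_k(1-\theta_k).$$

*Theorem 2:* Define the sequence $u$ by
$$\alpha u=a_k\,(b*\delta_k)+\pi(b-\delta_0).\tag{7}$$
Then $u_0=0$, $S_u=g$ and $\sum_iu_i=0$. Moreover,
$$\alpha u_k\ge e^\alpha\sigma^2\qquad\text{and}\qquad\sigma>s.$$

*Proof:* We have $u_0=0$ because $b_0=1$. Convolving (7) with $a$ gives $\alpha\,a*u=a_k\delta_k-\pi(a-\delta_0)$, which says that $S_u=g$. Then $\sum_i u_i=0$ by (5). By (3),
$$\alpha u_k=a_k+\pi b_k\ge a_k(1-\pi)=e^\alpha\sigma^2.$$
Finally, keep only the counters that hold a single flow:
$$\sigma^2>\mathbb E[g(C)^2;F=1]=\alpha e^{-\alpha}\big(\theta_k(1-\theta_k)+(\theta_k-\pi)^2\big)\ge s^2.$$
The first inequality is strict because $g(C)=-\pi$ on the event $F>k$. ■

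Since $Q(u)=\sigma^2$, the two inequalities combine to give
$$\frac{\alpha u_k^2}{Q(u)}\ge\frac{e^{2\alpha}\sigma^2}{\alpha}>e^\alpha\theta_k(1-\theta_k).\tag{8}$$
This would be (A) if $u$ were a direction. To make it one, we cut off its tail. The cost is measured by
$$\varepsilon_m=\mathbb E[9^F;C>m]^{1/2},\qquad\varepsilon_\infty=0.$$
Note that $\varepsilon_m\to0$ as $m\to\infty$, because $\mathbb E\,9^F=e^{8\alpha}<\infty$.

*Theorem 3:* For $2\le W\le\infty$, with $x_+=\max(x,0)$,
$$V_k^{\rm Sk}\ge\frac{e^{2\alpha}}{\alpha}(\sigma-2\varepsilon_W)_+^2.$$

*Proof:* Let $m$ be an integer with $k\le m\le W$. It suffices to prove the bound with $\varepsilon=\varepsilon_m$ in place of $\varepsilon_W$, and then take $m=W$ or let $m\to\infty$. We may assume $\sigma>2\varepsilon$. Put
$$r_i=u_i\mathbf 1_{i>m},\qquad\tau=\sum_i r_i,\qquad v=u-r+\tau\theta.$$
Then $v$ is a direction.

By (3) and (7), $\alpha|u_i|\le a_ka_{i-k}+a_0a_i\le(a*a)_i$. Since $a*a*a$ is the convolution exponential of $3\alpha\theta$,
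$$|S_r(j)|\le\mathbf 1_{j>m}\frac{(a*a*a)_j}{a_j}=\mathbf 1_{j>m}\,\mathbb E[3^F\mid C=j].$$
Jensen's inequality gives $Q(r)\le\varepsilon^2$. Also, by (5),
$$\alpha|\tau|\le\mathbb E[3^F;C>m]\le\min\{\varepsilon^2,\ \varepsilon\sqrt\alpha\},$$
where the second bound uses Cauchy–Schwarz and $\mathbb P(C>m)\le\mathbb P(F\ge1)\le\alpha$.

Now $S_v=g-S_r+\tau S_\theta$ has mean zero, and $\operatorname{Var}S_\theta(C)\le\operatorname{Var}F=\alpha$. The triangle inequality for standard deviations gives
$$\sqrt{Q(v)}\le\sigma+\varepsilon+|\tau|\sqrt\alpha\le\sigma+2\varepsilon.$$
By Theorem 2,
$$\alpha v_k=\alpha u_k+\alpha\tau\theta_k\ge e^\alpha\sigma^2-\varepsilon^2\ge e^\alpha(\sigma^2-4\varepsilon^2)>0.$$
Hence $\alpha v_k/\sqrt{Q(v)}\ge e^\alpha(\sigma-2\varepsilon)$, and (1) completes the proof. ■

## III. Comparison

### A. Information Comparison

We first give the corrected form of (A).

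*Theorem 4:* In each of the following cases $V_k^{\rm Sk}\ge e^\alpha\theta_k(1-\theta_k)$, and so $V_k^{\rm FS}\le V_k^{\rm Sk}$ whenever $p_f\ge e^{-\alpha}$.

1. $W=\infty$, with $\alpha$, $\theta$ and $k$ arbitrary.
2. $W<\infty$ and $2\varepsilon_W\le\sigma-s$. In particular, this holds if $\theta$ is a fixed positive distribution $\bar\theta$ on $\{1,2,\dots\}$ conditioned on $[W]$, and $W$ is large enough in terms of $\bar\theta$, $\alpha$ and $k$.
3. $k<W<\infty$, and $V_k^{\rm Sk}$ refers to saturating counters, which report $\min(C,W)$.

*Proof:* By (2), it suffices to prove the bound on $V_k^{\rm Sk}$. In cases 1 and 2 we have $\sigma-2\varepsilon_W\ge s$, so the bound follows from Theorem 3.

For the conditioned distributions in case 2, note that $\sigma-s$ is continuous in $\theta_1,\dots,\theta_k$. As $W\to\infty$ it tends to its value under $\bar\theta$, which is positive by Theorem 2. Conditioning on $[W]$ makes each flow stochastically smaller and leaves the law of $F$ unchanged. So $\varepsilon_W$ is at most its value under $\bar\theta$, which tends to zero.

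In case 3, let $v$ agree with $u$ below $W$, and choose $v_W$ so that $v$ sums to zero. By (4), the score at each value $j<W$ is $g(j)$. The score at the saturated value is determined by having mean zero. It is therefore $-\pi$, since $g$ also has mean zero and equals $-\pi$ for all $j\ge W$. Thus the information is $\sigma^2$ and $v_k=u_k$, so (8) applies. ■

The constants in case 2 are not optimized, and we do not claim that it covers the numerical examples of [1].

Next we prove (B) in full.

*Theorem 5:* Let $2\le W\le\infty$ and
$$h_k=\frac1\alpha\sum_{j=1}^k a_jb_{k-j}^2.$$
Then $h_k$ is a polynomial in $\alpha,\theta_1,\dots,\theta_k$, and $V_k^{\rm Sk}\le e^\alpha h_k$. Consequently $V_k^{\rm FS}\ge V_k^{\rm Sk}$ for all $k\in[W]$ whenever
$$p_f\le e^{-\alpha}\inf_{k\in[W]}\frac{\theta_k(1-\theta_k)}{h_k}.$$

*Proof:* Both $a_j$ and $b_j$ are polynomials in $\alpha,\theta_1,\dots,\theta_j$, and $\alpha$ divides $a_j$ for $j\ge1$. In Theorem 1 take $q(i)=\mathbf 1_{i=k}$ for all $i$. Then $T(j)=e^\alpha b_{k-j}$ and $\mathbb E[T(C)^2;C>0]=\alpha e^\alpha h_k$. Compare with (2). ■

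This is the same $h_k$ as in [1], whose sequence $c'$ is our $e^\alpha b$.

Theorem 5 also shows that the threshold $e^{-\alpha}$ is optimal for $W=\infty$. Indeed $h_1=\theta_1$, so if $p_f<e^{-\alpha}$, every distribution with $\theta_1<1-p_fe^\alpha$ has $V_1^{\rm Sk}\le e^\alpha\theta_1<V_1^{\rm FS}$.

### B. Comparison with a Known Maximum Flow Size

The counterexample in Section I is not isolated. For finite $W$ and ordinary counters, (A) fails for every distribution at some load, and at every load for some distribution. The reason is that the function $q$ in Theorem 1 is free beyond $W$.

*Theorem 6:* Let $2\le W<\infty$.

1. For every $\theta$ and $k$, (A) fails for all sufficiently large $\alpha$.
2. For every $\alpha>0$ and $p_f<1$, there is a $\theta$ with $V_k^{\rm Sk}<V_k^{\rm FS}$ for all $k\in[W]$.

*Proof:* For part 1, let $q$ be a polynomial interpolating $\mathbf 1_{i=k}$ on $[W]$. The moments of $c$ and of $e^\alpha b$ are the derivatives at $t=0$ of
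$$\exp\Big(\pm\alpha\sum_{\ell=1}^W\theta_\ell(e^{\ell t}-1)\Big),$$
so they are polynomials in $\alpha$. Hence $T(j)$ is a polynomial in $j$ and $\alpha$, and $\operatorname{Var}T(C)$ is a polynomial in $\alpha$. Theorem 1 gives $V_k^{\rm Sk}=o(e^\alpha)$.

For part 2, take $\theta_i=\eta$ for $i<W$ and $\theta_W=1-(W-1)\eta$, and let $\eta\to0$. Let $q$ be the indicator of the residue class of $k$ modulo $W$.

The sequence $e^\alpha b$ is the convolution exponential of $\alpha(\delta_0-\theta)$. Reducing indices modulo $W$ respects convolution, and sends $\delta_0-\theta$ to a vector of $\ell^1$ norm $2(W-1)\eta$. So the reduction of $e^\alpha b$ is $\delta_0+O(\eta)$, and $\sup_j|T(j)-q(j)|=O(\eta)$.

Flows of size $W$ do not affect $q(C)$, and a counter holds two or more other flows with probability $O(\eta^2)$. Therefore
$$\mathbb P(q(C)=1)=\alpha\theta_k+O(\eta^2)\quad\text{if }k<W,$$
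$$\mathbb P(q(C)=0)=\alpha(1-\theta_W)+O(\eta^2)\quad\text{if }k=W.$$
In both cases $\operatorname{Var}q(C)=\alpha\theta_k(1-\theta_k)+O(\eta^2)$, which has exact order $\eta$. The standard deviations of $T(C)$ and $q(C)$ differ by $O(\eta)$. Theorem 1 now gives
$$V_k^{\rm Sk}\le\big(1+O(\sqrt\eta)\big)\,\theta_k(1-\theta_k).$$
For small $\eta$ this is less than (2) for each of the finitely many $k$. ■

On the other hand, (6) gives $Q(v)\le\alpha\sum_iv_i^2/\theta_i$ for every direction, so $V_k^{\rm Sk}\ge\theta_k(1-\theta_k)$ by Section II-B. The least rate at which FS is at least as good as the sketch for all $\theta$ and $k$ is therefore exactly $1$ when $W$ is finite, and exactly $e^{-\alpha}$ when $W=\infty$.

## IV. Conclusions

In the Poisson model, both halves of the comparison come from the identity $a*b=\delta_0$. Applied to a statistic, it proves the published condition favoring the sketch, for every $W$. Applied to a score, it reduces the condition favoring sampling to the inequality $|b_k|\le a_k$ and the variance of a counter holding one flow. That condition is valid and sharp for unbounded flow sizes. With a known maximum size it needs a further hypothesis, such as those of Theorem 4.

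## Appendix

### A. Agreement with the Matrix Definition

Let $W<\infty$. By (4),
$$Q(v)=\alpha^2\sum_{j\ge1}\frac{(c*v)_j^2}{c_j}=v^{\rm T}\mathbf Jv,\tag{9}$$
where $\mathbf J$ is the Fisher matrix of [1, (10)]. It is finite by (6). It is positive definite because $a*v=0$ implies $v=b*a*v=0$.

The constrained CRLB of Gorman and Hero [11], adopted in [1, (3)], is
$$\boldsymbol{\mathcal I}^+=\mathbf J^{-1}-\frac{\mathbf J^{-1}\mathbf 1\mathbf 1^{\rm T}\mathbf J^{-1}}{\mathbf 1^{\rm T}\mathbf J^{-1}\mathbf 1}=\mathbf J^{-1/2}\mathbf P\mathbf J^{-1/2},$$
where $\mathbf P$ is the orthogonal projection onto $(\mathbf J^{-1/2}\mathbf 1)^\perp$. Hence
$$(\boldsymbol{\mathcal I}^+)_{kk}=\|\mathbf P\mathbf J^{-1/2}\delta_k\|^2=\max_{x=\mathbf Px\ne0}\frac{(\delta_k^{\rm T}\mathbf J^{-1/2}x)^2}{\|x\|^2}.$$
Substituting $v=\mathbf J^{-1/2}x$ gives (1). The same computation applies to any positive definite Fisher matrix, including that of FS.

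### B. Where the Original Argument Fails

The matrix given as $\mathbf J^{-1}$ in [1, (12)], as evaluated there, is the inverse of the matrix obtained by stopping the sum (9) at $j=W$. It omits the information in larger counter values. The omission can only enlarge the CRLB, which is why (B) survives.

The proof of [1, Theorem 3] uses a similar computation to assign the per-counter CRLB $e^\alpha\theta_k(1-\theta_k)/\alpha$ to the observation $(C,F)$. For $W=2$, however, $(C,F)$ determines $(X_1,X_2)$, so the true value is $\theta_k(1-\theta_k)/\alpha$.

Adopting the stopped sum as a definition would not rescue (A). Take $W=2$, $\theta_1=\theta_2=1/2$ and $\alpha=6$, so that $(a_0,a_1,a_2)=(1,3,15/2)$. Up to scale, the only direction is $v=\delta_1-\delta_2$, and its stopped sum is $\alpha^2e^{-\alpha}(1/3+8/15)$. The resulting per-flow bound is $5e^\alpha/26$, which is less than $e^\alpha/4$.
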